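\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Z}{\mathbb{Z}}

\title{Two Rewards Reproduce the Q-value Comparisons of Any Deterministic Markov Decision Problem, for All but Finitely Many Discount Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent analyses of Policy Iteration (PI) on discounted deterministic Markov Decision Problems (DMDPs) obtain subexponential bounds by assuming that rewards are small integers. We show that this assumption gains at most a polynomial change in the size of the problem. Take any DMDP with real rewards. For all but finitely many discount factors, its transitions can be replaced by polynomially long paths with rewards $0$ and $1$, under a new discount factor, so that every policy ranks the actions at every state as before. Hence a switching rule that uses only these rankings, and is polynomial for rewards in $\{0,1\}$, is strongly polynomial outside the exceptional discount factors. With rewards of logarithmic bit-size, integer rewards are even simulated \emph{exactly}, up to scale and shift, at an exponentially dense set of discount factors. We also reduce two-player deterministic discounted games to games with rewards $0$ and $1$, in polynomial time with advice that depends only on the input length. For a polynomially dense set of discount factors, we give an exact encoding by rewards $0$ and $1$ that takes polynomial time and needs no advice.
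\end{abstract}

\section{Introduction}

A Deterministic Markov Decision Problem (DMDP) $M=(S,A,T,R,\gamma)$ describes an agent that moves among $n$ states. Each state $s\in S$ offers a nonempty set of actions from $A$. Choosing the state-action pair $e=(s,a)$ earns the reward $R(e)\in\mathbb{R}$ and leads to the state $T(e)$. We write $m\ge2$ for the number of pairs. Later rewards are discounted by the factor $\gamma\in(0,1)$.

A \emph{policy} $\pi$ selects one action at each state. Its values, Q-values and \emph{advantages} are determined by
\[
Q^\pi_\gamma(e)=R(e)+\gamma V^\pi_\gamma(T(e)),\qquad
V^\pi_\gamma(s)=Q^\pi_\gamma(s,\pi(s)),\qquad
\Delta^\pi_\gamma(e)=Q^\pi_\gamma(e)-V^\pi_\gamma(s).
\]
Policy Iteration (PI) switches to actions of positive advantage until none remains, at which point the policy is optimal. Variants of PI differ in their \emph{switching rule}. Howard's PI (HPI) moves every improvable state to an action of largest advantage \citep{howard}.

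Lower bounds for PI have traditionally used exponentially large rewards, whereas applications use small ones. Motivated by this mismatch, \citet{mk} studied DMDPs with $b$-bit rewards. Under average reward, they showed that every variant of PI is pseudopolynomial: it takes $\poly(n,2^b)$ iterations. Under discounted reward, they showed that HPI takes $m\exp(O(\sqrt n\log n))$ iterations for constant $b$, whatever the discount factor. This covers every DMDP with only two reward values. \citet{asadi} obtained a bound of the same kind for two-player games.

How much easier does a discounted problem become when its rewards are small? So far this question has been studied one algorithm at a time. We answer it for a broad class of algorithms at once, by showing that DMDPs with two reward values contain polynomially larger copies of essentially all others.

\subsection{Subdivisions and switching rules}

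We identify a \emph{word} $w=(w_0,\dots,w_{L-1})$ of integers with the polynomial $w(x)=\sum_iw_ix^i$. A \emph{subdivision} of $M$ is specified by a length $L$, a word $w_e$ of that length for each pair $e$, and a discount factor $\beta$. It replaces the transition $e$ by a path of $L$ transitions, whose rewards spell $w_e$. The new states have one action each and are numbered after the old ones. Thus $M$ and its subdivision have the same policies.

A \emph{comparison} is a difference $\Delta^\pi_\gamma(e)-\Delta^\pi_\gamma(e')$ for a policy $\pi$ and pairs $e,e'$ of $M$. It is \emph{local} if $e$ and $e'$ belong to the same state, in which case it is a difference of Q-values. A comparison is \emph{strict} if it is nonzero, and is a \emph{tie} otherwise. A tie is \emph{persistent} if it holds for every discount factor. We call $M$ \emph{regular} if all its ties are persistent. For any $(S,A,T,R)$, all but finitely many $\gamma$ give a regular DMDP (Section~\ref{sec:comp}). A subdivision \emph{preserves} a comparison if it gives it the same sign: positive, negative or zero.

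We consider switching rules that ignore states with a single action. They may be randomised and may have memory. Such a rule is \emph{ordinal} if it sees only the indices of states and actions, and the signs of comparisons under the policies visited so far. It is \emph{local} if it uses only local comparisons. HPI, Bland's rule, Random-Edge and Random-Facet are local. The max-gain Simplex rule is ordinal.

\subsection{Results and proof sketches}

Our main result places no restriction on the rewards or the discount factor of $M$.

\begin{theorem}\label{thm:main}
There is a constant $C$ such that every DMDP $M$ with $m$ pairs and real rewards has the following subdivisions, each with at most $m^C$ pairs.
\begin{enumerate}
\item[(a)] One with rewards in $\{0,1\}$, which preserves all strict comparisons and all persistent local ties.
\item[(b)] One with rewards in $\{0,1,\dots,m^C\}$, which preserves all strict comparisons and all persistent ties.
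\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:collapse}
Suppose a local rule takes at most $f(N)$ expected iterations on DMDPs with at most $N$ pairs and rewards in $\{0,1\}$, for every discount factor and starting policy. Then it takes at most $f(m^C)$ expected iterations on every regular DMDP with $m$ pairs and real rewards. The same holds for ordinal rules, with $\{0,1,\dots,N\}$ in place of $\{0,1\}$.
\end{corollary}

In particular, an ordinal rule that is \emph{pseudopolynomial}, uniformly in the discount factor, is \emph{strongly polynomial} on regular DMDPs. Under average reward these notions are far apart: there HPI is pseudopolynomial \citep{mk}, yet can take exponentially many iterations \citep{zy}. The theorem also rules out a polynomial bound for HPI with two rewards.

\begin{corollary}\label{cor:hpi}
There are DMDPs with $n$ states, at most two actions per state and rewards in $\{0,1\}$, on which HPI takes $\exp(n^{\Omega(1)})$ iterations for a suitable discount factor and starting policy.
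\end{corollary}

Part (b) of Theorem~\ref{thm:main} rests on an exact identity. The discounted sums of short words over a small alphabet contain exponentially long arithmetic progressions. They do so even when the total discount along a word is exponentially close to $1$.

\begin{theorem}\label{thm:exact}
Let $b,p\ge2$, and let $I\subset(0,1)$ be a closed interval of length $2^{-p}$. There are $L\le\poly(b,p)$, a number $\beta\in(0,1)$ with $\beta^L\in I$, numbers $\alpha>0$ and $c$, and words $w^{(0)},\dots,w^{(2^b-1)}$ of length $L$, with letters between $0$ and $\poly(p+\log b)$, such that
\begin{equation}\label{eq:ap}
w^{(j)}(\beta)=c+\alpha j\qquad(0\le j<2^b).
\end{equation}
\end{theorem}

Hence, at the discount factor $\beta^L$, every DMDP with $b$-bit rewards \emph{is} a DMDP with small rewards observed once every $L$ steps, up to scale and shift.

Both theorems use a polynomial whose existence comes from the pigeonhole principle. When $I$ has inverse-polynomial length, we can dispense with it, and two letters suffice.

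\begin{theorem}\label{thm:explicit}
Let $b,H\ge2$ be integers, and let $I\subset(0,1)$ be a rational interval of length $1/H$. There are $L\le\poly(b,H)$, an algebraic $\beta\in(0,1)$ with $\beta^L\in I$, and words $w^{(j)}\in\{0,1\}^L$ that satisfy \eqref{eq:ap} for some $\alpha>0$ and $c$. Given $I$ and $j$, one can compute $L$, a trinomial defining $\beta$, and $w^{(j)}$ in time polynomial in $b$, $H$ and the input length.
\end{theorem}

Our last result concerns \emph{games}, in which the states of a DMDP are divided between a maximiser and a minimiser. To solve a game is to find positional strategies that are optimal from every state. Discount factors are rational and written in binary.

\begin{corollary}\label{cor:games}
Solving a deterministic discounted game of input length $N$, with rational rewards written in binary, reduces to solving one with $\poly(N)$ states and
\begin{enumerate}
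\item[(a)] rewards in $\{0,1\}$, in polynomial time, given advice of polynomial length that depends only on $N$;
\item[(b)] integer rewards of $O(\log^4N)$ bits, in time $\exp(O(\log^4N))$, without advice.
\end{enumerate}
\end{corollary}

The proofs have three ingredients. First, real rewards and discount factors can be replaced by ones with polynomially many bits. Second, if $F$ has small coefficients and a zero of high order at $1$, then the numbers $F(\beta^a)$ meet every scale in an exponentially wide range. Their subset sums approximate any reward, which gives part (a) of Theorem~\ref{thm:main}. Third, these numbers let us place a root $\beta$ of a polynomial $P$ with small coefficients in a prescribed tiny interval. Subtracting multiples of $P$ from a word leaves its value at $\beta$ unchanged, and a lattice argument uses this freedom to obtain \eqref{eq:ap}.

Section~\ref{sec:background} provides background and Section~\ref{sec:related} discusses related work. Section~\ref{sec:proof} proves the results above, except for Theorem~\ref{thm:explicit}, which is proved in Appendix~\ref{app:explicit}.

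\section{Background}\label{sec:background}

\subsection{Values in a subdivision}\label{sec:values}

In a subdivision, every original pair satisfies $Q^\pi_\beta(e)=w_e(\beta)+\beta^LV^\pi_\beta(T(e))$. The original pairs therefore have the same advantages as in the DMDP with transitions $T$, rewards $w_e(\beta)$ and discount factor $\beta^L$. Replacing rewards $R$ by $c+\alpha R$, with $\alpha>0$, multiplies all advantages by $\alpha$. We use both facts without further comment.

\subsection{Comparison polynomials}\label{sec:comp}

We extend the Q-difference sign polynomial of \citet{mk} to all comparisons. At discount factor $x$, we have $Q^\pi_x(e)=\sum_{t\ge0}R(e_t)x^t$, where $e_0=e$ and the later pairs follow $\pi$. From time $n$ onwards, the sequence $(e_t)$ has a period of at most $n$. A comparison adds two such series and subtracts two others. Let their periods be $c_1,\dots,c_4$, and multiply the comparison by $\prod_i(1-x^{c_i})$, which is positive on $(0,1)$. The result is
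\begin{equation}\label{eq:comp}
\langle f(x),R\rangle,\qquad f\in\Z[x]^m,
\end{equation}
where $f$ does not depend on $R$. The entries of $f$ have degree less than $5n$ and coefficients of magnitude at most $32$. We note three consequences.
\begin{enumerate}
\item A comparison that is not a persistent tie vanishes at finitely many $x$. There are finitely many comparisons, so all but finitely many discount factors give a regular DMDP.
\item For integer rewards in $[0,R_{\max}]$, the coefficients of \eqref{eq:comp} are integers of magnitude at most $32R_{\max}$. By the rational root theorem, $M$ is regular if $\gamma$ is rational with reduced denominator above $32R_{\max}$.
\item A local tie is persistent if and only if its two reward sequences agree term by term.
\end{enumerate}

\subsection{Polynomials with integer coefficients}

The \emph{height} of a polynomial $P$ is the largest magnitude of a coefficient, and its \emph{norm} $\|P\|$ is the sum of these magnitudes. Its Mahler measure $\mathcal M(P)$ is the magnitude of its leading coefficient times $\prod\max(1,|\zeta|)$ over its roots $\zeta$. We use the following classical facts.
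\begin{description}
\item[Markov's inequality.] If a real polynomial of degree at most $d$ is bounded in magnitude by $\mu$ on an interval of length $Y$, its derivative is bounded there by $2d^2\mu/Y$.
\item[Landau's inequality.] $\mathcal M(P)$ is at most the Euclidean length of the coefficient vector. Consequently, every factor in $\Z[x]$ of a nonzero $P\in\Z[x]$ of degree $d$ has norm at most $2^d\|P\|$.
\item[Root separation \citep{mahler}.] Distinct roots of a nonzero $P\in\Z[x]$ of degree $d$ are at least $2^{-\poly(d,\log\|P\|)}$ apart.
\item[Dobrowolski's bound \citep{dobrowolski}.] Let $P\in\Z[x]$ be irreducible, of degree at most $d$, where $d\ge3$. If its roots are neither zero nor roots of unity, then $\log\mathcal M(P)=\Omega(1/\log^3d)$.
\end{description}

A \emph{seed of order $z$} is a nonzero integer polynomial divisible by $(1-x)^z$. For $z\ge2$, seeds of height $1$ and degree $O(z^2\log z)$ exist \citep{bp,bek}. Indeed, there are $2^{d+1}$ polynomials of degree at most $d$ with coefficients in $\{0,1\}$. Their first $z$ Taylor coefficients at $1$ take at most $(d+2)^{z^2}$ joint values. For some $d=O(z^2\log z)$, two of them must agree in these coefficients, and their difference is a seed.

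\section{Related Work}\label{sec:related}

HPI takes $O\big(\frac m{1-\gamma}\log\frac1{1-\gamma}\big)$ iterations \citep{scherrer}, and max-gain Simplex is strongly polynomial on DMDPs \citep{postye}. The subexponential bounds of \citet{asadi} and \citet{mk} both come from limits on how close to $1$ a root of a polynomial of small height can lie.

The closest work to ours is by \citet{zy}. They prove that HPI can take $\exp(\Omega(n))$ iterations on DMDPs with two actions per state. They also obtain $\exp(\Omega(n^{1/4}))$ iterations with rewards of logarithmic bit-size, and $\exp(\Omega((n/\log n)^{1/4}))$ with rewards in $\{0,\dots,88\}$. To do so, they replace the large rewards in their binary counter by polynomials written along paths. We use the same device. Their counter needs polynomials whose ratios grow geometrically as $\gamma\to1$. We must match arbitrary rewards, to exponential precision or exactly, at arbitrary discount factors. Corollary~\ref{cor:hpi} starts from their exponential family. It reduces the number of reward values to two, but does not improve their exponent. \citet{mei} gives a superpolynomial lower bound for Dantzig's rule in games with costs in $\{-1,0,1\}$, also by a dedicated construction.

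Seeds and their dilations $F(x^a)$ were used to produce roots near $1$ by \citet{borweinpinner} and \citet{asadi}. \citet{aggk} use seeds in lower bounds for Blackwell optimality. Our first step, which bounds the precision, is in the spirit of \citet{ft}. Rewriting algebraic numbers with small digits has been studied as ``height reduction'' \citep{adj}. Here the words must also be short enough for $\beta^L$ to lie in $I$. The carrying process in Appendix~\ref{app:explicit} is a signed version of the directed sandpile of \citet{dr}.

For \emph{stochastic} games, small rewards are known to lose no generality, since random transitions can encode binary numbers \citep{gm}. \citet{asadi} contrast this with deterministic games, for which they exploit unary rewards. Corollary~\ref{cor:games} limits that distinction. In the deterministic case, unary rewards admit polynomial-size circuits, or a quasipolynomial-time algorithm, only if binary rewards do.

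\section{Simulation with Small Rewards}\label{sec:proof}

Section~\ref{sec:precision} bounds the precision that a DMDP requires. Sections~\ref{sec:gadgets} and~\ref{sec:approx} give the approximate encoding. Sections~\ref{sec:root} and~\ref{sec:progression} give the exact one. The last two subsections assemble the proofs.

\subsection{Bounded precision}\label{sec:precision}

\begin{lemma}\label{lem:precision}
For every DMDP $M$, there are $p\le\poly(m)$, rewards $\hat R$ with values in $\{0,\dots,2^p-1\}$, and a closed interval $I\subset[2^{-p},1)$ of length $2^{-p}$, such that:
\begin{enumerate}
\item[(i)] every persistent tie of $M$ is persistent under $\hat R$;
\item[(ii)] every strict comparison of $M$ keeps its sign for all discount factors in $I$ and all rewards $r$ with $\|r-\hat R\|_\infty\le2^{-p}$.
\end{enumerate}
If $M$ is rational with input length $N$, such $\hat R$ and $I$ can be computed in polynomial time with $p\le\poly(N)$.
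\end{lemma}

\begin{proof}
Let $\mathcal F$ contain the vectors $f$ in \eqref{eq:comp} for the positive comparisons. The negative comparisons are their negatives. Let $\mathcal E\subset\Z^m$ contain the coefficient vectors of the $f$ that belong to persistent ties. After a small change to $\gamma$, we may assume that it is transcendental and that $\langle f(\gamma),R\rangle>0$ still holds on $\mathcal F$. A positive multiple of $R$ then solves
\[
\langle v,r\rangle=0\quad(v\in\mathcal E),\qquad
\langle f(\gamma),r\rangle\ge1\quad(f\in\mathcal F).
\]
Apply Cramer's rule to a minimal face of this polyhedron. We obtain a solution $J(\gamma)/D(\gamma)$, where $J\in\Z[x]^m$, $D\in\Z[x]$ and $D(\gamma)>0$. All these polynomials have degree at most $5nm$ and norm at most $m!\,(160n)^m$.

Since $\gamma$ is transcendental, $\langle v,J(x)\rangle$ vanishes identically for $v\in\mathcal E$. For $f\in\mathcal F$, the integer polynomial $\phi_f=\langle f,J\rangle$ is positive at $\gamma$. Consider the maximal open subinterval of $(0,1)$ that contains $\gamma$ and no root of any $\phi_f$. Its endpoints are distinct roots of the product of $x(1-x)$ with at most two of the $\phi_f$. By root separation, it contains a dyadic rational $\hat\gamma$ with $\poly(m)$ bits. Clear the denominators of $J(\hat\gamma)$, and add a constant to make its entries nonnegative. The result $\hat R$ has $\poly(m)$ bits, satisfies (i), and gives $\langle f(\hat\gamma),\hat R\rangle>0$ on $\mathcal F$.

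Each of these positive numbers is rational with a denominator of $\poly(m)$ bits. The partial derivatives of $\langle f(x),r\rangle$ are at most $2^{\poly(m)}$ in magnitude for $x\in[0,1]$ and $\|r-\hat R\|_\infty\le1$. Hence (ii) holds with $I=[\hat\gamma,\hat\gamma+2^{-p}]$ for a sufficiently large $p\le\poly(m)$.

For rational input, take $\hat\gamma=\gamma$, scale and shift $R$ to nonnegative integers, and apply the preceding paragraph alone.
\end{proof}

\subsection{Gadgets at every scale}\label{sec:gadgets}

Unless $1-\beta$ is exponentially small, the first nonzero Taylor term of a seed need not approximate its value at $\beta^a$. We use Markov's inequality instead.

\begin{lemma}\label{lem:gadget}
Let $F$ be a seed of order $z\ge1$ and degree $d$, and put $K=8d^2$. Suppose that $\beta=1-\delta\in(0,1)$ satisfies $\beta^{2K^2}\ge1/2$. Define
\[
\mu=\max\{|F(1-y)|:0\le y\le K^2\delta\}.
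\]
For every $v\in[2^{-z}\mu,\mu]$, there is a \emph{gadget} $g(x)=\pm F(x^a)$, with $1\le a<2K^2$ and $1-\beta^a\le K^2\delta$, such that
\[
v/2\le g(x)\le v\qquad\text{for all }x\in[\beta,\ \beta+\delta/(2K^2)].
\]
\end{lemma}

\begin{proof}
Put $G(y)=F(1-y)$. Iterating Markov's inequality gives $|G^{(j)}(0)|\le(4K\delta)^{-j}\mu$. The derivatives of order less than $z$ vanish at $0$. Hence, for $0\le y\le K\delta$,
\[
|G(y)|\le\mu\sum_{j\ge z}4^{-j}<2^{-z}\mu\le v.
\]
The least $y^*\ge0$ with $|G(y^*)|=v$ therefore lies in $(K\delta,K^2\delta]$. On $[0,y^*]$ we have $|G|\le v$, and so $|G'|\le2d^2v/y^*\le v/(4\delta)$. Thus $G$ has constant sign on $[y^*-2\delta,y^*]$, with magnitude between $v/2$ and $v$.

Let $a$ be the largest integer with $1-\beta^a\le y^*$. Then $1\le a<2K^2$, since $1-\beta^{2K^2}>2K^2\delta\beta^{2K^2}\ge K^2\delta$. Consecutive values of $1-\beta^a$ differ by at most $\delta$, so $1-\beta^a\ge y^*-\delta$. As $x$ increases from $\beta$ to $\beta+\delta/(2K^2)$, the number $1-x^a$ decreases by at most $\delta$. It therefore stays in $[y^*-2\delta,y^*]$.
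\end{proof}

\subsection{Approximate encoding}\label{sec:approx}

\begin{lemma}\label{lem:approx}
Let $F$ be a seed of order $2p+2$, degree $d$ and height $W$, and put $\ell=256pd^5$. Suppose that $\beta\in(0,1)$ satisfies $\beta^\ell\ge1/2$. There are $\alpha>0$ and $c$ such that every $r\in[0,1]$ has a word $w\in\{0,\dots,W\}^\ell$ with
\begin{equation}\label{eq:approx}
|w(\beta)-c-\alpha r|\le2^{-p}\alpha.
\end{equation}
Given $F$ and rational $\beta$ and $r$, the word can be computed in polynomial time.
\end{lemma}

\begin{proof}
Fix any $\alpha\in[\mu/4,\mu/2]$, with $\mu$ as in Lemma~\ref{lem:gadget}, and put $v_i=(2/3)^i\alpha$. Divide the $\ell$ positions into $2p$ blocks of length $\ell_0=2K^2d=128d^5$. For $1\le i\le2p$, the number $v_i\beta^{-(i-1)\ell_0}$ lies in $[2^{-2p-2}\mu,\mu]$. Take a gadget for this number and multiply it by $x^{(i-1)\ell_0}$. The result $g_i$ is supported on block $i$, and $v_i/2\le g_i(\beta)\le v_i$.

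Start with the remainder $\alpha r\le v_0$. For $i=1,\dots,2p$, subtract $g_i(\beta)$ if this leaves a nonnegative number. By induction, the remainder after step $i$ is at most $v_i$: either it is less than $g_i(\beta)$, or it is at most $v_{i-1}-v_i/2=v_i$. The final remainder is at most $(4/9)^p\alpha$.

Let $X$ be the set of steps at which we subtracted. Write $g_i=g_i^+-g_i^-$, separating the positive and negative coefficients. The word
\[
w=\sum_{i\in X}g_i^++\sum_{i\notin X}g_i^-
\]
has letters in $\{0,\dots,W\}$ and satisfies \eqref{eq:approx} with $c=\sum_ig_i^-(\beta)$.

For the algorithm, let $2\alpha$ be the largest $|F(\beta^a)|$ with $1-\beta^a\le K^2\delta$. Lemma~\ref{lem:gadget}, with $v=\mu$, shows that $\alpha\in[\mu/4,\mu/2]$. Each $g_i$ is found by trying every $a<2K^2$.
\end{proof}

\subsection{Placing a root}\label{sec:root}

An exact encoding needs a polynomial that vanishes at $\beta$. Making a polynomial very small at one point does not ensure a nearby root, so we control its values at two points.

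\begin{lemma}\label{lem:root}
There is a constant $C_1$ with the following property. Let $q\ge2$ be an integer, and let $\beta_1>0$ satisfy $\beta_1+2^{-q}<1$ and $\beta_1^{\,q^{C_1}}\ge1/2$. Then some nonzero integer polynomial, of degree and norm at most $q^{C_1}$, has a root in $[\beta_1,\beta_1+2^{-q}]$.
\end{lemma}

\begin{proof}
Take a seed of height $1$, order $t$ and degree $d=O(t^2\log t)$, and put $K=8d^2$. We choose $t>2q$ to be a constant multiple of $q$, large enough that
\begin{equation}\label{eq:t}
3(5/6)^t<4^{-q}/(4qK^2).
\end{equation}
For large $C_1$, Lemma~\ref{lem:gadget} applies at $\beta_1$, and $\delta=1-\beta_1$ lies in $(2^{-q},1/2]$. Put $\tau=2^{-q}/(2K^2)$ and $\beta_2=\beta_1+\tau$.

Let $h$ be the least positive integer for which $\lambda=\delta^{1/h}$ is at least $2/3$. Then $2\le h\le2q$, and minimality gives $\lambda<\sqrt{2/3}<5/6$. For $0\le i\le t$, put $v_i=\lambda^i\mu$. Let $g_i$ be a gadget for $v_i$, with one exception: we set $g_h=(1-x)g_0$. Since $v_h=\delta v_0$, every $i$ satisfies
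\[
v_i/2\le g_i(\beta_1)\le v_i,\qquad0<g_i(\beta_2)\le v_i.
\]

The ratios $\kappa_i=g_i(\beta_2)/g_i(\beta_1)$ lie in $(0,2]$. The exception prevents them from all being equal, since $\kappa_0-\kappa_h=\kappa_0\tau/\delta\ge\tau$. Some two consecutive ratios among $\kappa_0,\dots,\kappa_h$ thus differ by at least $\tau/h$. By \eqref{eq:t},
\[
\Theta:=\max_{0\le i<t}v_i|\kappa_i-\kappa_{i+1}|\ \ge\ \delta\mu\tau/h\ >\ 3v_t.
\]
Fix an index $i$ attaining the maximum, and define
\[
P=6t^2g_i-\sum_{j=i+1}^tn_jg_j.
\]
Here the integers $n_j\ge0$ are chosen in turn, each as large as possible while keeping the value at $\beta_1$ nonnegative. Since $g_{j-1}(\beta_1)\le3g_j(\beta_1)$, we have $n_{i+1}\le18t^2$, and $n_j\le2$ for $j>i+1$. Moreover, $0\le P(\beta_1)<g_t(\beta_1)\le v_t$.

The term in $g_{i+1}$ cancels from
\[
P(\beta_2)-\kappa_{i+1}P(\beta_1)
=6t^2g_i(\beta_1)(\kappa_i-\kappa_{i+1})-\sum_{j>i+1}n_jg_j(\beta_1)(\kappa_j-\kappa_{i+1}).
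\]
The first term on the right has magnitude at least $3t^2\Theta$. Each term of the sum has magnitude at most $2v_j\sum_{l=i+1}^{j-1}|\kappa_l-\kappa_{l+1}|\le2t\Theta$. Therefore
\[
|P(\beta_2)|\ge t^2\Theta-2v_t>v_t\ge g_t(\beta_2).
\]
If $P(\beta_2)<0$, then $P$ has a root in $[\beta_1,\beta_2]$. Otherwise $P-g_t$ is negative at $\beta_1$ and positive at $\beta_2$. In either case the polynomial is nonzero, with degree at most $2K^2d$ and norm $O(t^2d)$.
\end{proof}

\subsection{From a root to a progression}\label{sec:progression}

\begin{lemma}\label{lem:progression}
Let $\beta\in(0,1)$ be a root of a nonzero $P\in\Z[x]$ with degree at most $d$ and norm at most $W$, where $d,W\ge3$ are integers. For every $b$, there are words of a common length $\poly(b,d,\log W)$, with letters in $\{0,\dots,2W\}$, that satisfy \eqref{eq:ap} for some $\alpha>0$ and $c$.
\end{lemma}

\begin{proof}
We will find an integer polynomial that is very close to a \emph{real} multiple of $P$, but does not vanish at $\beta$.

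Write $P=P_0^kD$, where $P_0$ is the primitive minimal polynomial of $\beta$, $D\in\Z[x]$ and $D(\beta)\ne0$. Both $P_0$ and $D$ have norm at most $\Lambda=2^dW$. Put $d_0=\deg P_0$ and $\mathcal M_0=\mathcal M(P_0)$.

For an integer $N$, identify the real polynomials of degree less than $N+d_0$ with Euclidean space. Let $E$ be the span of $P_0,xP_0,\dots,x^{N-1}P_0$. By Gauss's lemma, these form a basis of the lattice of integer points in $E$. Each of their Gram--Schmidt vectors is $P_0$ times a monic real polynomial. By Landau's inequality, each has length at least $\mathcal M_0$. The lattice thus has covolume at least $\mathcal M_0^N$.

It follows that the orthogonal projection of $\Z^{N+d_0}$ onto $E^\perp$ is a lattice of dimension $d_0$ and covolume at most $\mathcal M_0^{-N}$. By Minkowski's theorem, it contains a nonzero vector $\eta$ of length at most $\sqrt d\,\mathcal M_0^{-N/d}$. So there are $G\in\Z[x]$ and a real polynomial $u$ of degree less than $N$ with
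\[
G=P_0u+\eta,\qquad\|\eta\|\le(N+d)\mathcal M_0^{-N/d}.
\]
Since $G\notin E$, it is not divisible by $P_0$, and $G(\beta)\ne0$. By subtracting a multiple of $P_0$ in $\Z[x]$, we may assume that the coefficients of $u$ lie in $[0,1)$. Then $\|P_0u\|\le N\Lambda$.

Put $g=DG^k$ and $U=u^k$, so that $g(\beta)\ne0$. Provided that $\|\eta\|\le1$,
\[
\|g-PU\|\le\Lambda k(N\Lambda+1)^{k-1}\|\eta\|\le d(N\Lambda+1)^d(N+d)\mathcal M_0^{-N/d}.
\]
By Dobrowolski's bound, the last expression is at most $2^{-b}$ for some $N\le\poly(b,d,\log W)$. This choice also ensures $\|\eta\|\le1$. Negating $g$ and $U$ if necessary, assume that $\alpha=g(\beta)$ is positive.

For $0\le j<2^b$, obtain $U_j$ by rounding each coefficient of $jU$ to a nearest integer. The integer polynomial
\[
jg-PU_j=j(g-PU)+P(jU-U_j)
\]
has height at most $1+W/2\le W$, and its value at $\beta$ is exactly $\alpha j$. Its degree is less than $\ell=d(N+d+1)$. Adding $W(1+x+\dots+x^{\ell-1})$ gives $w^{(j)}$.
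\end{proof}

\subsection{Proofs of Theorems~\ref{thm:exact} and~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\gamma_1\ge2^{-p-1}$ be the midpoint of $I$. For a large integer constant $C_2$, put
\[
L=(b+p)^{C_2},\qquad\beta_1=\gamma_1^{1/L},\qquad q=p+1+\lceil\log_2L\rceil.
\]
The map $x\mapsto x^L$ is $L$-Lipschitz on $[0,1]$. Hence $[\beta_1,\beta_1+2^{-q}]$ lies in $(0,1)$ and is mapped into $I$.

Since $q$ depends only logarithmically on $L$, a large $C_2$ ensures $L\ge(p+1)q^{C_1}$. Then $\beta_1^{\,q^{C_1}}\ge1/2$, and Lemma~\ref{lem:root} gives a root $\beta$ with $\beta^L\in I$. Lemma~\ref{lem:progression} gives words of length $\poly(b,q)$ with letters at most $\poly(q)$, where $q=O(p+\log b)$. For large $C_2$ this length is at most $L$. Pad the words with zeros.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $p$, $\hat R$ and $I$ from Lemma~\ref{lem:precision}.

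For (a), use Lemma~\ref{lem:approx} with precision $2p$ and a seed of height $1$ and degree $O(p^2\log p)$. Put $L=p\ell$, and choose $\beta$ with $\beta^L\in I$. Then $\beta^\ell\ge1/2$, as the lemma requires. Encode $2^{-p}\hat R(e)$ as a word $w_e$, giving equal words to equal rewards, and pad with zeros to length $L$. By \eqref{eq:approx},
\[
\big|2^p(w_e(\beta)-c)/\alpha-\hat R(e)\big|\le2^{-p}.
\]
So all strict comparisons are preserved. A persistent local tie of $M$ is persistent under $\hat R$, so its two $\hat R$-sequences agree term by term. They are replaced by identical sequences of words, and the tie is preserved.

For (b), apply Theorem~\ref{thm:exact} to $I$ with $b=p$, and put $w_e=w^{(\hat R(e))}$. Every comparison in the subdivision is then exactly $\alpha$ times the corresponding comparison for $\hat R$ at the discount factor $\beta^L\in I$.

In both cases there are $mL\le\poly(m)$ pairs.
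\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:collapse}]
In a regular DMDP, every comparison is strict or is a persistent tie. The appropriate subdivision therefore preserves everything that the rule sees, under every policy. From the same starting policy, the sequence of visited policies has the same distribution in both DMDPs.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hpi}]
\citet{zy} construct DMDPs with $n$ states and at most two actions per state, on which HPI takes $\exp(\Omega(n))$ iterations. Their rewards are integers in $[0,2r_{\max}]$, for an integer $r_{\max}$, and their discount factor is $1-1/(4^nr_{\max})$. Its denominator exceeds $64r_{\max}$, so these DMDPs are regular by Section~\ref{sec:comp}. Apply Theorem~\ref{thm:main}(a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:games}]
Regard a pair of positional strategies as a policy. It is optimal exactly when no state of the maximiser has a positive advantage and no state of the minimiser has a negative one \citep{shapley}. Every non-optimal pair is thus exposed by a strict comparison. If a subdivision preserves strict comparisons, its optimal pairs are optimal in the original game.

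Given a seed of sufficiently large order $z\le\poly(N)$, the construction for Theorem~\ref{thm:main}(a) takes polynomial time. We use the rational case of Lemma~\ref{lem:precision}, and find a rational $\beta$ by bisection. Taking a seed of height $1$ as advice proves (a).

For (b), it suffices to find a seed of polynomial degree and height $\exp(O(\log^4z))$. \citet{bk} prove that for $z\ge3$ there are integers $a_1\ge\dots\ge a_z\ge0$ with sum $z$, and $a_0=O(\log^3z)$, such that $a_0+\sum_ja_j\cos j\theta\ge0$ for all $\theta$. The product $F=\prod_j(1-x^j)^{a_j}$ is a seed of order $z$ and degree at most $z^2$. We bound its height following \citet{odlyzko}. For $\rho=1-1/z$, the inequality $|1-e^{i\theta}|\le\rho^{-1/2}|1-\rho e^{i\theta}|$ gives
\[
\ln|F(e^{i\theta})|\le\frac z2\ln\frac1\rho-\sum_{l\ge1}\frac{\rho^l}{l}\sum_{j=1}^za_j\cos jl\theta\le1+a_0\ln z.
\]
The height is at most the maximum of $|F|$ on the unit circle, so it is $\exp(O(\log^4z))$.

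Nonnegativity of the cosine polynomial implies $a_1\le2a_0$. A nonincreasing sequence is determined by how often each value occurs, so there are at most $(z+1)^{O(\log^3z)}$ candidates. Expand every candidate product, and keep one of least height.
\end{proof}

\section{Conclusion}

Under discounting, the positions of rewards along a path can stand in for their magnitudes. Rewards $0$ and $1$ therefore reproduce the behaviour of every local switching rule on every regular DMDP, at a polynomial cost in size. Fixing the bit-size can turn an exponential bound into a subexponential one. It cannot give such a rule a polynomial bound unless the rule already has one on all regular DMDPs.

Three questions remain. First, our constant $C$ is large and has not been optimised. It must be at least $2$, by the lower bound of \citet{zy} and the upper bound of \citet{mk}. Second, we do not know whether Theorem~\ref{thm:exact} holds with two letters. Third, we have not removed the advice from Corollary~\ref{cor:games}(a). Proposition~\ref{prop:necessary} below shows that an efficient encoding of the kind used there would itself be an efficient construction of seeds of height $1$.

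\appendix
\section{Constructions without Advice}\label{app:explicit}

\subsection{Proof of Theorem~\ref{thm:explicit}}

We represent $j$ by a polynomial with large alternating coefficients, and then carry until only the digits $0$ and $1$ remain. The discount factor is chosen so that carrying does not change the value.

\paragraph{The carrying process.}
Put $t_0=15b$, and for $0\le j<2^b$ define
\[
f_0(y)=j\,y^{t_0}(1-y)^b+(t_0+1)(1+y+\dots+y^{b+2t_0}).
\]
Given $f_t\in\Z[y]$, write $f_t=2q_t+r_t$, where $q_t\in\Z[y]$ and $r_t$ has coefficients in $\{0,1\}$. Set $f_{t+1}=(1+y)q_t$. In terms of coefficients,
\[
f_{t+1}[i]=\lfloor f_t[i]/2\rfloor+\lfloor f_t[i-1]/2\rfloor.
\]

We claim that $f_{t_0}$ has no negative coefficient. The coefficient $f_{t_0}[i]$ depends only on $f_0[i-t_0],\dots,f_0[i]$. If $i\notin[t_0,b+2t_0]$, these are all nonnegative, and so is $f_{t_0}[i]$. For the other $i$, put $B=(1+y)/2$ and use
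\[
f_{t_0}=B^{t_0}f_0-\sum_{t<t_0}B^{t_0-t}r_t.
\]
The sum contributes at most $t_0$ to each coefficient. The second summand of $f_0$ contributes exactly $t_0+1$ to coefficient $i$ of $B^{t_0}f_0$. For the first summand, let $y=e^{2\mathrm{i}\phi}$ and $u=\sin^2\phi$. Then
\[
|(1-y)B^{15}|^2=4u(1-u)^{15}\le1/4.
\]
Its contribution therefore has magnitude at most $j2^{-b}<1$. This proves the claim.

The mass $f_t(1)$ starts at $\sigma=(t_0+1)(b+2t_0+1)$ and falls by $r_t(1)$ at step $t$. Suppose that $t\ge t_0$ and $f_t\ne0$. Its lowest nonzero coefficient is at most $\sigma$, and is halved at each step until it is odd. So the mass falls within $\lceil\log_2\sigma\rceil+1$ steps. Consequently,
\[
f_{t_1}=0\qquad\text{for}\qquad t_1=t_0+\sigma(\lceil\log_2\sigma\rceil+1).
\]
Every $r_t$ with $t<t_1$ has degree at most $b+2t_0+t\le2t_1$.

\paragraph{The discount factor.}
Put $a=32t_1H$ and $\nu=a+1/2$. For $\beta=e^{-\theta}$, the equation
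\begin{equation}\label{eq:trinomial}
2\beta^a=1+\beta^{2a+1}
\end{equation}
is equivalent to $\ln\cosh(\nu\theta)=\theta/2$. The left side is strictly convex, and $u^2/4\le\ln\cosh u\le u^2/2$ for $0\le u\le1$. So there is exactly one positive solution, and it satisfies $\nu^{-2}\le\theta\le2\nu^{-2}$.

\paragraph{The words.}
Define
\[
w^{(j)}(x)=\sum_{t<t_1}x^{a(t_1-t)}\,r_t(x^{2a+1}).
\]
Since $\gcd(a,2a+1)=1$ and $t_1<2a+1$, the summands occupy different residue classes modulo $2a+1$. All coefficients therefore lie in $\{0,1\}$. The degree is less than $8at_1$.

At $y=\beta^{2a+1}$, equation \eqref{eq:trinomial} gives $f_t(y)=r_t(y)+\beta^{-a}f_{t+1}(y)$. Iterating, we find $w^{(j)}(\beta)=\beta^{at_1}f_0(y)$. This is \eqref{eq:ap}, with
\begin{equation}\label{eq:alpha}
\alpha=\beta^{at_1}y^{t_0}(1-y)^b\ge2^{-\poly(b,H)}.
\end{equation}

Finally, let $\gamma_1\in[1/(2H),1-1/(2H)]$ be the midpoint of $I$, and put $L_0=\theta^{-1}\ln(1/\gamma_1)$. Then $8at_1\le L_0\le\nu^2\ln(2H)$. From an approximation to $\theta$, compute an integer $L\in[L_0,L_0+2]$. We have $\beta^L\in[\gamma_1-2\theta,\gamma_1]\subset I$. Pad the words with zeros to length $L$. The process uses polynomially many operations on integers of polynomial length. \qed

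\subsection{Finite-horizon problems}

Call a DMDP \emph{layered} if its states form layers $0,\dots,h$, transitions from each layer $i<h$ lead to layer $i+1$, and states in layer $h$ have only a self-loop of reward $0$.

\begin{corollary}
Given a layered DMDP with rational rewards and discount factor, one can compute in polynomial time a subdivision with rewards in $\{0,1\}$ that preserves all strict local comparisons and all persistent local ties. Its discount factor $\beta$ is rational, and $1/(1-\beta)$ is polynomial in the input length.
\end{corollary}

\begin{proof}
Let $i(e)$ be the layer from which $e$ leaves. Scale the numbers $\gamma^{i(e)}R(e)$ by a common positive factor to obtain integers $R^\circ(e)$. A local comparison has the sign of the difference between two path sums of $R^\circ$.

Apply Theorem~\ref{thm:explicit} with $I=[1/2,3/4]$, and put $\gamma'=\beta^L$. Choose an integer $R'(e)$ within $1$ of $4nR^\circ(e)/\gamma'^{\,i(e)}$, depending only on $R^\circ(e)$ and $i(e)$, and equal to $0$ in layer $h$. Since $\gamma'\ge1/2$, a polynomial $b$ that accommodates these integers can be fixed in advance. Rounding changes a difference of discounted path sums by at most $2n$. So strict local comparisons keep their signs, with magnitude at least $2n$.

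Shift $R'$ to be nonnegative and encode it. Equal rewards in a layer receive equal words, so persistent local ties hold for every $\beta$. Each Q-value of the subdivision has derivative at most $(1-\beta)^{-2}$ in $\beta$. By \eqref{eq:alpha}, we may replace $\beta$ by a rational approximation with polynomially many bits.
\end{proof}

\subsection{Seeds are necessary}

\begin{proposition}\label{prop:necessary}
Let $p\ge8$, $L\ge2$ and $0<1-\beta\le2^{-p}$. Suppose that words in $\{0,1\}^L$ satisfy \eqref{eq:approx}, with common $\alpha$ and $c$, for $r=0$ and for $r=2^{-i}$, $0\le i\le p-2$. Then the difference of some two of these words is a seed of order greater than $p/(4\log_2L)-2$.
\end{proposition}

\begin{proof}
Let $f_i$ be the word for $2^{-i}$ minus the word for $0$. Then $f_i(\beta)/(2^{-i}\alpha)\in[1/2,3/2]$, so consecutive values differ by a factor of at most $6$.

Put $\delta=1-\beta$. The $l$-th Taylor coefficient of $f_i$ at $1$ is an integer of magnitude at most $L^{l+1}$. If $f_i$ vanishes at $1$ to order exactly $j$, and $L^{j+2}\le2^{p/4}$, it follows that
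\[
\delta^j/2\le f_i(\beta)\le2^{p/4}\delta^j.
\]
Suppose this applies to every $f_i$. The ranges for different $j$ are separated by a factor of at least $2^{3p/4-1}>6$, so all the $f_i$ have the same order. Then $f_0(\beta)/f_{p-2}(\beta)\le2^{p/4+1}$. But this ratio is at least $2^{p-2}/3$, a contradiction.
\end{proof}

Together with Lemma~\ref{lem:approx}, this shows that two-letter encodings for discount factors close to $1$ can be computed in polynomial time if and only if seeds of height $1$ and order $z$ can be computed in time $\poly(z)$.

\begin{thebibliography}{99}
\bibitem[Akiyama et~al.(2012)]{adj} S.~Akiyama, P.~Drungilas and J.~Jankauskas. Height reducing problem on algebraic integers. \emph{Funct. Approx. Comment. Math.} 47, 2012.
\bibitem[Allamigeon et~al.(2026)]{aggk} X.~Allamigeon, S.~Gaubert, J.~Grand-Cl\'ement and R.~Katz. Sharper bounds on the thresholds for sensitive and Blackwell optimality. arXiv:2610.10295, 2026.
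\bibitem[Asadi et~al.(2024)]{asadi} A.~Asadi, K.~Chatterjee, R.~Saona and J.~Svoboda. Deterministic sub-exponential algorithm for discounted-sum games with unary weights. \emph{LICS}, 2024.
\bibitem[Belov and Konyagin(1996)]{bk} A.~S. Belov and S.~V. Konyagin. An estimate of the free term of a non-negative trigonometric polynomial with integer coefficients. \emph{Izv. Math.} 60(6), 1996.
\bibitem[Bloch and P\'olya(1932)]{bp} A.~Bloch and G.~P\'olya. On the roots of certain algebraic equations. \emph{Proc. London Math. Soc.} 33, 1932.
\bibitem[Borwein et~al.(1999)]{bek} P.~Borwein, T.~Erd\'elyi and G.~K\'os. Littlewood-type problems on $[0,1]$. \emph{Proc. London Math. Soc.} 79, 1999.
\bibitem[Borwein and Pinner(1997)]{borweinpinner} P.~Borwein and C.~Pinner. Polynomials with $\{0,+1,-1\}$ coefficients and a root close to a given point. \emph{Canad. J. Math.} 49, 1997.
\bibitem[Dhar and Ramaswamy(1989)]{dr} D.~Dhar and R.~Ramaswamy. Exactly solved model of self-organized critical phenomena. \emph{Phys. Rev. Lett.} 63, 1989.
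\bibitem[Dobrowolski(1979)]{dobrowolski} E.~Dobrowolski. On a question of Lehmer and the number of irreducible factors of a polynomial. \emph{Acta Arith.} 34, 1979.
\bibitem[Frank and Tardos(1987)]{ft} A.~Frank and \'E.~Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. \emph{Combinatorica} 7, 1987.
\bibitem[Gurvich and Miltersen(2008)]{gm} V.~Gurvich and P.~B. Miltersen. On the computational complexity of solving stochastic mean-payoff games. arXiv:0812.0486, 2008.
\bibitem[Howard(1960)]{howard} R.~A. Howard. \emph{Dynamic Programming and Markov Processes}. MIT Press, 1960.
\bibitem[Mahler(1964)]{mahler} K.~Mahler. An inequality for the discriminant of a polynomial. \emph{Michigan Math. J.} 11, 1964.
\bibitem[Mei(2026)]{mei} S.~Mei. Simple strategy-iteration with Dantzig's rule is not strongly polynomial on turn-based deterministic games. arXiv:2610.27386, 2026.
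\bibitem[Mukherjee and Kalyanakrishnan(2025)]{mk} D.~Mukherjee and S.~Kalyanakrishnan. Howard's Policy Iteration is subexponential for deterministic Markov Decision Problems with rewards of fixed bit-size and arbitrary discount factor. arXiv preprint, May 2025.
\bibitem[Odlyzko(1982)]{odlyzko} A.~M. Odlyzko. Minima of cosine sums and maxima of polynomials on the unit circle. \emph{J. London Math. Soc.} 26, 1982.
\bibitem[Post and Ye(2015)]{postye} I.~Post and Y.~Ye. The simplex method is strongly polynomial for deterministic Markov decision processes. \emph{Math. Oper. Res.} 40, 2015.
\bibitem[Scherrer(2016)]{scherrer} B.~Scherrer. Improved and generalized upper bounds on the complexity of policy iteration. \emph{Math. Oper. Res.} 41, 2016.
\bibitem[Shapley(1953)]{shapley} L.~S. Shapley. Stochastic games. \emph{Proc. Natl. Acad. Sci. USA} 39, 1953.
\bibitem[Zhong and Ye(2026)]{zy} H.~Zhong and Y.~Ye. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147, 2026.
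\end{thebibliography}

\end{document}
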